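\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\C{\mathcal{P}}
\def\N{\mathcal{N}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Gap{\mathrm{Gap}}
\def\eps{\varepsilon}

\title{From deterministic to random decoders:\\ when is optimal transport an auto-encoder?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal transport (OT) cost between a data distribution $P_X$ and a latent variable model $P_G$ whose decoder may be random. Bousquet et al.\ \cite{BGT17} proved that, for a deterministic decoder, this cost is the least reconstruction error among encoders that match the prior. For random decoders they obtained an upper bound, and they conjectured that only a deterministic decoder lets every coupling factor through the latent space. We extend their identity to all decoders by changing the reconstruction term, and we settle the conjecture for every pair $(P_X,P_G)$. It is false in general, and it holds exactly when the atoms of the two distributions satisfy an explicit condition. Up to a universal factor, we also find the best constant relating the randomness of the decoder to the error of the upper bound over bounded costs. For the squared Euclidean cost we bound this error from below using the Fisher information of the data. The inequality holds for every decoder with finite second moment, and Gaussian models attain it for all values of its parameters.
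\end{abstract}

\section{Introduction}

Many generative models are trained as auto-encoders: a data point is mapped to a code, the code is decoded, and the result is compared with the input. Optimal transport explains why this procedure fits a distribution. Theorem~1 of Bousquet, Gelly, Tolstikhin, Simon-Gabriel and Sch\"olkopf \cite{BGT17} states that if the model is $Y=G(Z)$ with $Z\sim P_Z$, then
\begin{equation}\label{eq:old}
W_c(P_X,P_G)=\inf_{Q\colon Q_Z=P_Z}\E_{P_X}\E_{Q(Z|X)}\bigl[c(X,G(Z))\bigr].
\end{equation}
Wasserstein auto-encoders \cite{TBGS18} are built on this identity.

The decoders of variational auto-encoders (VAE) \cite{KW14} and adversarial auto-encoders (AAE) \cite{MSJ15} are random, however. For such decoders the least reconstruction error $W_c^\dagger$ is only an upper bound on $W_c$, because an encoder followed by the decoder need not produce every coupling of $P_X$ and $P_G$. The footnote to Lemma~6 of \cite{BGT17} conjectures that all couplings are produced only when the decoder is deterministic.

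This paper determines what becomes of \eqref{eq:old} without the hypothesis on the decoder. It makes three contributions.
\begin{enumerate}
\item We give an exact encoder formula for $W_c(P_X,P_G)$ that holds for every decoder and every Borel cost, and that contains \eqref{eq:old} (Theorem~\ref{thm:exact}). For atomless data and continuous costs, deterministic encoders suffice.
\item We settle the conjecture (Theorem~\ref{thm:conj}). An explicit number $\theta(P_X,P_G)$ is positive exactly when the conjecture holds for these marginals. Up to a universal factor, $\theta$ is the best constant in a quantitative form of the conjecture.
\item For the squared Euclidean cost we prove
\[
W_c^\dagger-W_c\ \ge\ \frac{2d}{\sqrt J}\Bigl(\sqrt V-\sqrt{V-w^2/d}\Bigr),
\]
where $J$ is the Fisher information of $P_X$, $V$ is the variance of $P_G$, and $w$ is a Gaussian width of the decoder (Theorem~\ref{thm:fisher}). No better bound in terms of $(d,J,V,w)$ exists. For Gaussian decoders we also treat data on a manifold.
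\end{enumerate}
The first result is a short consequence of standard tools. The second and third carry the main new arguments.

\paragraph{Related work}
The closest strengthening of \eqref{eq:old} is due to Patrini et al.\ \cite{P19}. They restrict the infimum to deterministic encoders and, for Lipschitz $G$, replace the constraint by an exact Wasserstein penalty. Lee et al.\ \cite[Theorem~2.1]{LSLW24} point out a gap in the first of these steps and repair it for injective $G$. Husain et al.\ \cite{HNW19} relate the penalized problem to $f$-GANs. These results assume a deterministic decoder, as does the recent statement in \cite{L26}. Theorem~\ref{thm:exact} gives both reductions of \cite{P19}, for measurable encoders, with neither determinism nor injectivity. Its objective is a weak transport cost in the sense of Gozlan et al.\ \cite{GRST17}, and its proof uses the convexity of $W_c$ \cite[Theorem~4.8]{V09} and a theorem of Pratelli \cite{Pr07}.

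Factoring a joint law through a channel is the subject of Blackwell's comparison of experiments \cite{B53}. It also appears in channel simulation \cite{HYBGA} and channel-aware transport \cite{QLCYW24}, where the channel output may be processed further. Here both the prior and the decoder are fixed. We know of no earlier resolution of the conjecture. The redrawing step in our easy upper bound is the posterior sampling argument used by Blau and Michaeli \cite{BM18}.

The principle that nearly optimal couplings for the quadratic cost are nearly deterministic is known. See \cite{G11,LN21} for regular optimal maps, and \cite{F26,R26} for recent, more general estimates. What Theorem~\ref{thm:fisher} adds is an exact inequality, with no assumption on the optimal map or on the supports. Its special case of isotropic Gaussian noise can also be derived from the evolution variational inequality for the heat flow \cite{EKS15} and Stam's inequality \cite{S59}. A general decoder is not a heat flow, so we move the data instead, by the dynamics that underlie Hamiltonian Monte Carlo \cite{DKPR87}.

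\medskip
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:impl} applies them to common generative models, and Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Notations and preliminaries}\label{sec:prelim}

The data space $\X$ and the latent space $\Z$ are Polish. Sets, maps, kernels and costs $c\colon\X\times\X\to[0,\infty)$ are Borel. We write $\C(P,P')$ for the set of couplings of $P$ and $P'$, and
\[
W_c(P,P'):=\inf_{\pi\in\C(P,P')}\int c\,d\pi .
\]
When $c$ is the $p$-th power of the metric, $p\ge1$, we put $W_p:=W_c^{1/p}$.

\subsection{Latent variable models and the reconstruction bound}

A \emph{model} consists of a latent space, a prior $P_Z$, and a decoder $K_z=P_G(\,\cdot\,|Z=z)$. Drawing $Z\sim P_Z$ and then $Y\sim K_Z$ gives a pair $(Y,Z)$ with law $P_{G,Z}$, and $P_G$ is the law of $Y$. Throughout, $Y'$ denotes a second, independent draw from $K_Z$ with the same code $Z$. We call the decoder \emph{deterministic} if $K_z$ is a Dirac measure for $P_Z$-almost every $z$. This is equivalent to the vanishing of
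\[
\eta:=\Prob(Y\ne Y').
\]

An \emph{encoder} is a kernel $Q(Z|X)$. Together with $X\sim P_X$ it defines a joint law of $(X,Z)$. We denote the law of $Z$ by $Q_Z$, and the conditional law of $X$ given $Z=z$ by $Q^z$.

Following \cite{BGT17}, let $\C_{X,Y,Z}$ consist of the laws under which $X\sim P_X$, $(Y,Z)\sim P_{G,Z}$, and $X$ and $Y$ are independent given $Z$. These are the laws obtained by encoding with $Q_Z=P_Z$ and then decoding. Their $(X,Y)$-marginals form a convex set $\C_{X,Y}\subseteq\C(P_X,P_G)$, so that
\[
W_c(P_X,P_G)\le W_c^\dagger(P_X,P_G):=\inf_{\pi\in\C_{X,Y}}\int c\,d\pi .
\]
By \cite[Lemma~6]{BGT17}, the two sets of couplings are equal when the decoder is deterministic. The conjecture is the converse. We read it up to $P_Z$-null sets, since these affect neither set.

\section{The primal of optimal transport with random decoders}\label{sec:main}

We first restore the identity \eqref{eq:old} for all decoders. We then ask how much is lost by keeping the ordinary reconstruction error, over all bounded costs (Section~\ref{sec:conj}) and for the squared Euclidean cost (Section~\ref{sec:quad}).

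\subsection{Reparametrization for an arbitrary decoder}

The reconstruction error pairs the data points encoded to $z$ with \emph{independent} outputs of the decoder at $z$. Pairing them optimally gives
\[
R_c(Q):=\int_\Z W_c(Q^z,K_z)\,Q_Z(dz).
\]
If $K_z=\delta_{G(z)}$, there is only one pairing, and $R_c(Q)=\E[c(X,G(Z))]$.

\begin{theorem}\label{thm:exact}
Let $P_X$ and the model be arbitrary.
\begin{enumerate}
\item[(a)] For every cost $c$,
\[
W_c(P_X,P_G)=\inf_{Q\colon Q_Z=P_Z}R_c(Q).
\]
\item[(b)] If $P_X$ has no atoms and $c$ is continuous, the infimum may be restricted to deterministic encoders.
\item[(c)] Let $c=d_\X^p$ with $p\ge1$, and suppose that $W_p(K_z,K_{z'})\le\lambda\,d_\Z(z,z')$ for some $\lambda>0$ and all $z,z'$. Then
\[
W_p(P_X,P_G)=\inf_Q\bigl\{R_c(Q)^{1/p}+\lambda W_p(Q_Z,P_Z)\bigr\},
\]
with no constraint on $Q$. If $P_X$ has no atoms, deterministic encoders again suffice.
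\end{enumerate}
\end{theorem}

One could also append the decoder's noise to the code and apply \eqref{eq:old}, but the encoder would then have to output that noise. Theorem~\ref{thm:exact} keeps the given latent space.

\subsection{When do all couplings factor through the latent space?}\label{sec:conj}

A small example shows that the conjecture needs a hypothesis. Let $P_X$ be uniform on three points, let $Z$ be uniform on $\{0,\frac12,1\}$, and let $Y\in\{0,1\}$ equal $1$ with probability $Z$. Then $P_G$ is a fair coin and the decoder is random. A coupling is described by the three numbers $p_x=\Prob(Y=1|X=x)\in[0,1]$, which sum to $\frac32$. The vertices of this hexagon are the permutations of $(0,\frac12,1)$, and each is realized by a bijective encoder. By convexity, $\C_{X,Y}=\C(P_X,P_G)$.

The reason is that three equal atoms cannot be split into two halves, so every coupling already contains some randomness. We show that divisibility obstructions of this kind account for all counterexamples.

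\paragraph{Formal statement}
Assume that $P_G$ is not a Dirac measure, since otherwise the decoder is deterministic anyway. Let $b_1\ge b_2$ be the masses of the two largest atoms of $P_G$, with a missing atom given mass $0$. Define
\begin{equation}\label{eq:theta}
\beta:=1-b_1,\qquad
a:=\max\bigl\{P_X(A)\colon P_X(A)\le\min(\beta,\tfrac12)\bigr\},\qquad
\theta:=\begin{cases}a/\beta&\text{if }a\ge b_2,\\ 0&\text{if }a<b_2.\end{cases}
\end{equation}
The maximum exists by Lemma~\ref{lem:partition}. The number $\theta\in[0,1]$ depends only on the two marginals. We measure the error of the reconstruction bound by
\[
\Delta:=\sup_{0\le c\le1}\bigl\{W_c^\dagger(P_X,P_G)-W_c(P_X,P_G)\bigr\}.
\]

\begin{theorem}\label{thm:conj}
Fix a distribution $P_X$ and a distribution $P_G$ that is not a Dirac measure.
\begin{enumerate}
\item[(a)] Every model with output distribution $P_G$ satisfies
\[
\frac{\theta}{48}\,\eta\le\Delta\le\eta .
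\]
\item[(b)] Some model with output distribution $P_G$ satisfies $\eta>0$ and $\Delta\le4\theta\eta$. If $\theta=0$, this model also satisfies $\C_{X,Y}=\C(P_X,P_G)$.
\end{enumerate}
In particular, the implication ``$\C_{X,Y}=\C(P_X,P_G)$ only if the decoder is deterministic'' holds for all models with output distribution $P_G$ if and only if $\theta>0$.
\end{theorem}

If $P_X$ has no atoms, then $a=\min(\beta,\frac12)\ge b_2$, so $\theta\ge\frac12$. If $P_G$ has no atoms, then $\theta=a$, which is positive unless $P_X$ is a Dirac measure. This gives a converse to \eqref{eq:old}.

\begin{corollary}
Suppose that $P_X$ is not a Dirac measure and that at least one of $P_X,P_G$ has no atoms. Then $W_c^\dagger=W_c$ for all costs $c$ if and only if the decoder is deterministic.
\end{corollary}

\begin{remark}
When $P_G$ is a fair coin, $\theta>0$ means that some set has $P_X$-mass exactly $\frac12$. For an empirical distribution on $n$ distinct points, the conjecture is then true for even $n$ and false for odd $n$.
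\end{remark}

\subsection{The squared Euclidean cost}\label{sec:quad}

The costs that witness Theorem~\ref{thm:conj} depend on the model. We now fix $\X=\R^d$ and $c(x,y)=\|x-y\|^2$, assume that $P_X$ and $P_G$ have finite second moments, and study
\[
\Gap:=W_c^\dagger(P_X,P_G)-W_2^2(P_X,P_G).
\]
Let $G(Z):=\E[Y|Z]$, let $P_G^0$ be its law, and put
\[
s^2:=\E\|Y-G(Z)\|^2,\qquad V:=\E\|Y-\E Y\|^2 .
\]
We assume $V>0$. Under any law in $\C_{X,Y,Z}$ we have $\E[Y-G(Z)|X,Z]=0$. Hence, as in \cite[Corollary~7]{BGT17}, identity \eqref{eq:old} gives
\begin{equation}\label{eq:dagger}
W_c^\dagger(P_X,P_G)=W_2^2(P_X,P_G^0)+s^2 .
\end{equation}

If $P_X$ has a density $\rho$ with $\sqrt\rho\in H^1(\R^d)$, its \emph{Fisher information} is $J:=4\int\|\nabla\sqrt\rho\|^2=\E\|\nabla\log\rho(X)\|^2$. Otherwise $J:=\infty$. We define the \emph{width} of the decoder by
\begin{equation}\label{eq:width}
w:=\sup\bigl\{\E\langle Y,\xi\rangle\colon\ (Y,Z)\sim P_{G,Z},\ \ \xi\sim\N(0,I_d)\text{ independent of }Z\bigr\},
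\end{equation}
where the supremum is over joint laws of $(Y,Z,\xi)$. Lemma~\ref{lem:width} shows that
\begin{equation}\label{eq:wbounds}
\frac{1}{\sqrt{2\pi}}\,\E\|Y-Y'\|\le w\le s\sqrt d\le\sqrt{dV},
\end{equation}
and that $w=d\sigma$ when $K_z=\N(G(z),\sigma^2I_d)$. Thus $w=0$ exactly for deterministic decoders.

\begin{theorem}\label{thm:fisher}
If $J<\infty$, then for every decoder
\begin{equation}\label{eq:fisher}
\Gap\ \ge\ \frac{2d}{\sqrt J}\Bigl(\sqrt V-\sqrt{V-w^2/d}\Bigr)\ \ge\ \frac{w^2}{\sqrt{JV}}\ \ge\ \frac{(\E\|Y-Y'\|)^2}{2\pi\sqrt{JV}} .
\end{equation}
For all $d\ge1$, $J>0$, $V>0$ and $0\le w\le\sqrt{dV}$, there are a Gaussian $P_X$ and a linear Gaussian model with these parameters for which the first inequality is an equality.
\end{theorem}

To prove this we start from any auto-encoder coupling and improve it. The decoder's noise is independent of $X$, so the vector $\xi$ in \eqref{eq:width} can serve as an independent initial velocity for $X$. Hamiltonian dynamics then move $X$ without changing its law. The covariance with $Y$ initially grows at rate $w$, and the Fisher information limits how quickly this growth can stop.

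\begin{remark}
The variance $s^2$ cannot take the place of the width. Let $P_X=\N(0,1)$ and let $\Z$ be a single point. Let $Y=\pm\eps^{-1/2}$ with probability $\eps/2$ each, and $Y=0$ otherwise. Then $J=V=s^2=1$. Under an optimal coupling, however, $\Gap=2\E[XY]\le2(\E[X^2;Y\ne0])^{1/2}\le2(3\eps)^{1/4}$, which tends to $0$ with $\eps$.
\end{remark}

\paragraph{Data on a manifold}
Data of lower dimension have $J=\infty$, but the same dynamics can be run along their support. Let $M\subset\R^d$ be a smooth compact submanifold without boundary, of dimension $k\ge1$. Write $\Pi_x$ for the orthogonal projection onto its tangent space at $x$, and $\mathrm{II}_x$ for its second fundamental form. For $P_X$ with a smooth positive density $\rho$ on $M$, put
\[
J_M:=\E\|\nabla_M\log\rho(X)\|^2+\E\|\mathrm{II}_X(\Pi_X\xi,\Pi_X\xi)\|^2,
\]
where $\xi\sim\N(0,I_d)$ is independent of $X\sim P_X$.

\begin{proposition}\label{prop:manifold}
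For such data and $K_z=\N(G(z),\sigma^2I_d)$,
\[
\Gap\ \ge\ \frac{2k}{\sqrt{J_M}}\Bigl(\sqrt V-\sqrt{V-k\sigma^2}\Bigr)\ \ge\ \frac{k^2\sigma^2}{\sqrt{J_MV}} .
\]
\end{proposition}

\section{Implications: Gaussian decoders and WGAN}\label{sec:impl}

\subsection{The 2-Wasserstein distance: a corrected bound for Gaussian decoders}

Consider the decoder $K_z=\N(G(z),\sigma^2I_d)$ used in VAE and AAE, and let $V_0:=\E\|G(Z)-\E G(Z)\|^2$. Since $V=V_0+d\sigma^2$ and $w=d\sigma$, Theorem~\ref{thm:fisher} reads
\begin{equation}\label{eq:corrected}
W_2^2(P_X,P_G)\le\inf_{Q\colon Q_Z=P_Z}\E\|X-G(Z)\|^2+d\sigma^2-\frac{2d}{\sqrt J}\Bigl(\sqrt{V_0+d\sigma^2}-\sqrt{V_0}\Bigr).
\end{equation}
The first two terms are the bound of \cite{BGT17}, whose relaxation is identified there with the AAE objective. The last term depends on $G$, so it can change the minimizer.

For instance, take $P_X=P_Z=\N(0,1)$ and $0<\sigma<1$. This example is used in \cite{BGT17} to show that $W_c^\dagger$ and $W_c$ have different minimizers. By \eqref{eq:dagger}, minimizing $W_c^\dagger$ gives $P_G=\N(0,1+\sigma^2)$, which is too wide. The right side of \eqref{eq:corrected} vanishes at $G(z)=\sqrt{1-\sigma^2}\,z$. Every minimizer of the corrected bound therefore has $P_G=P_X$.

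Decoders with a learned covariance are covered too. If $K_z=\N(G(z),\Sigma(z))$, the representation $Y=G(Z)+\Sigma(Z)^{1/2}\xi$ gives $w\ge\E\operatorname{tr}\Sigma(Z)^{1/2}$, and so
\[
\Gap\ge\frac{\bigl(\E\operatorname{tr}\Sigma(Z)^{1/2}\bigr)^2}{\sqrt{JV}} .
\]

\subsection{The 1-Wasserstein distance: duality with a random generator}

Let $c(x,y)=\|x-y\|$ and assume finite first moments. Theorem~\ref{thm:exact} and Kantorovich--Rubinstein duality give, for every decoder,
\[
\inf_{Q\colon Q_Z=P_Z}\int W_1(Q^z,K_z)\,P_Z(dz)=\sup_{\mathrm{Lip}(f)\le1}\bigl\{\E_{P_X}f-\E_{P_G}f\bigr\}.
\]
The primal--dual relation between auto-encoders and WGAN \cite{ACB17} found in \cite{BGT17} thus extends to random generators.

Theorem~\ref{thm:fisher}, on the other hand, does not carry over to this cost. If $P_X$ is supported on $(-\infty,0]$ and $P_G$ on $[0,\infty)$, all couplings have the same cost. Then $W_c^\dagger=W_1$, however smooth the data and however random the decoder.

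\section{Conclusion}\label{sec:concl}

The OT cost has an exact encoder formula for every decoder. Outside the atomic cases $\theta=0$, the ordinary reconstruction error is exact for all costs only when the decoder is deterministic, and for the quadratic cost its excess obeys a sharp inequality. These are statements about population quantities and measurable encoders. We have not studied how to estimate $R_c(Q)$ from samples or how to approximate its minimizers by networks. The constants $1/48$ and $4$ in Theorem~\ref{thm:conj} have not been optimized.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:exact}}

We need the convexity of $W_c$ for costs that are merely Borel.

\begin{lemma}\label{lem:mix}
Let $m$ be a distribution on a Polish space $T$, and let $(\mu_t)$ and $(\nu_t)$ be kernels from $T$ to $\X$. Then $t\mapsto W_c(\mu_t,\nu_t)$ is universally measurable, and
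\[
W_c\Bigl(\int\mu_t\,m(dt),\int\nu_t\,m(dt)\Bigr)\le\int W_c(\mu_t,\nu_t)\,m(dt).
\]
\end{lemma}

\begin{proof}
We use the following selection theorem \cite[Propositions~7.47 and~7.50]{BS78}. Let $F\ge0$ be a Borel function on a Borel subset $D$ of a product of two Polish spaces, and let all sections $D_t$ be nonempty. Then $F^*(t)=\inf_{\pi\in D_t}F(t,\pi)$ is universally measurable. Moreover, for each $\eps>0$ there is a universally measurable choice $\pi_t\in D_t$ with $F(t,\pi_t)\le F^*(t)+\eps$.

Apply this to $D=\{(t,\pi)\colon\pi\in\C(\mu_t,\nu_t)\}$ and $F(t,\pi)=\int c\,d\pi$, both of which are Borel. The measure $\int\pi_t\,m(dt)$ couples the two mixtures, and its cost exceeds the right side by at most $\eps$.
\end{proof}

Consider any triple $(X,Y,Z)$ with $X\sim P_X$ and $(Y,Z)\sim P_{G,Z}$, without assuming conditional independence. Let $Q$ be the conditional law of $Z$ given $X$. Then $Q_Z=P_Z$. For almost every $z$, the conditional law of $(X,Y)$ given $Z=z$ couples $Q^z$ and $K_z$. Therefore
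\begin{equation}\label{eq:triple}
R_c(Q)\le\E\,c(X,Y).
\end{equation}

\paragraph{Part (a)}
Every coupling of $P_X$ and $P_G$ extends to such a triple: draw $Z$ from its conditional law given $Y$ under $P_{G,Z}$. By \eqref{eq:triple}, the infimum is at most $W_c(P_X,P_G)$. Conversely, if $Q_Z=P_Z$, then $\int Q^z\,P_Z(dz)=P_X$ and $\int K_z\,P_Z(dz)=P_G$. Lemma~\ref{lem:mix} gives $W_c(P_X,P_G)\le R_c(Q)$.

\paragraph{Part (b)}
Pratelli's theorem \cite{Pr07} concerns two distributions on Polish spaces, the first without atoms, and a continuous nonnegative cost. It states that the infimum of the cost over transport maps equals the infimum over couplings. Apply it to $P_X$ and $P_{G,Z}$, with the cost $(x,(y,z))\mapsto c(x,y)$. By the extension just described, the infimum over couplings is $W_c(P_X,P_G)$. So for each $\eps>0$ there is a map $(g,e)\colon\X\to\X\times\Z$ that pushes $P_X$ to $P_{G,Z}$ and satisfies $\E\,c(X,g(X))\le W_c(P_X,P_G)+\eps$. Now apply \eqref{eq:triple} to $(X,g(X),e(X))$, whose encoder is the map $e$.

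\paragraph{Part (c)}
For any $Q$, put $\widetilde P:=\int K_z\,Q_Z(dz)$. Lemma~\ref{lem:mix} gives $W_p(P_X,\widetilde P)\le R_c(Q)^{1/p}$. Applied with $m$ ranging over the couplings of $Q_Z$ and $P_Z$, it also gives $W_p(\widetilde P,P_G)\le\lambda W_p(Q_Z,P_Z)$. By the triangle inequality, the penalized objective is at least $W_p(P_X,P_G)$ for every $Q$. The reverse bound on the infimum follows by restricting to $Q_Z=P_Z$ and using (a), or (b) for deterministic encoders. \qed

\subsection{Proof of Theorem \ref{thm:conj}}

Write $\mu=P_X$ and $\nu=P_G$. Let $y_1$ be a point with $\nu\{y_1\}=b_1$. We use Sierpi\'nski's theorem: an atomless finite measure takes every value between zero and its total mass.

\begin{lemma}\label{lem:partition}
Let $m$ be a finite measure on a Borel set $E\subseteq\X$.
\begin{enumerate}
\item[(i)] The set of values of $m$ is compact.
\item[(ii)] If $t>0$ and every point has mass at most $t$, then $E$ has a finite partition into sets of mass at most $t$. If also $t\le m(E)$, fewer than $2m(E)/t$ sets suffice.
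\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1,p_2,\dots$ be the masses of the atoms and $q$ the remaining mass. The values of $m$ are the numbers $\sum_ie_ip_i+r$ with $(e,r)\in\{0,1\}^{\mathbb N}\times[0,q]$. They form a continuous image of a compact set, which proves (i).

For (ii), take finitely many atoms as singletons, so that the other atoms have total mass at most $t$ and can form one set. Split the rest by Sierpi\'nski's theorem. Now choose an admissible partition with the least number $N$ of sets. If $N=1$, the bound follows from $t\le m(E)$. If $N\ge2$, any two sets have total mass above $t$, and averaging over pairs gives $2m(E)/N>t$.
\end{proof}

\paragraph{The upper bound in (a)}
Let $(X,Y)$ be any coupling of $\mu$ and $\nu$. Draw $Z$ from its conditional law given $Y$ under $P_{G,Z}$, and then draw a fresh $Y'\sim K_Z$. The law of $(X,Y')$ lies in $\C_{X,Y}$, and $\Prob(Y\ne Y')=\eta$. For $0\le c\le1$ we get $W_c^\dagger\le\E\,c(X,Y')\le\E\,c(X,Y)+\eta$. Hence $\Delta\le\eta$.

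\paragraph{The lower bound in (a)}
We may assume $\theta>0$, so that $a>0$ and $a\ge b_2$. Fix a set $A$ with $\mu(A)=a$. We first show that
\begin{equation}\label{eq:BC}
\Delta\ge\Prob(Y\in B,\ Y'\in C)\quad\text{whenever }B\cap C=\emptyset,\ \ \nu(B)\le a,\ \ \nu(C)\le1-a .
\end{equation}
Consider the $\{0,1\}$-valued cost
\[
c(x,y):=\mathbf 1\{x\notin A,\ y\in B\}+\mathbf 1\{x\in A,\ y\in C\}.
\]
Since $\nu(B)\le a\le1-\nu(C)$, there is a function $h\colon\X\to[0,1]$ that equals $1$ on $B$, equals $0$ on $C$, is constant elsewhere, and has $\int h\,d\nu=a$. Given $Y\sim\nu$, draw $X$ from $\mu(\cdot|A)$ with probability $h(Y)$, and from $\mu(\cdot|A^c)$ otherwise. This is a coupling of cost zero, so $W_c=0$.

Now take any law in $\C_{X,Y,Z}$ and add the second draw $Y'$. The pairs $(X,Y)$ and $(X,Y')$ have the same law. If one of $Y,Y'$ lies in $B$ and the other in $C$, then $c(X,Y)+c(X,Y')\ge1$, wherever $X$ lies. The two orders are disjoint events of equal probability. Thus $2\E\,c(X,Y)\ge2\Prob(Y\in B,Y'\in C)$, which proves \eqref{eq:BC}.

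Next we choose $B$ and $C$ at random. The set $\X\setminus\{y_1\}$ has $\nu$-mass $\beta\ge a$, and its points have mass at most $b_2\le a$. By Lemma~\ref{lem:partition} it has a partition $B_1,\dots,B_N$ into sets of mass at most $a$, with $N<2\beta/a$. Likewise, since $1-a\ge\max(b_1,\frac12)$, the space $\X$ has a partition $C_1,\dots,C_L$ into sets of mass at most $1-a$, with $L\le3$.

Let $\mathcal F_n$ be the finite partition generated by the first $n$ sets of a countable base of $\X$. Let $S$ contain each cell of $\mathcal F_n$ independently with probability $\frac12$. Choose indices $i\le N$ and $j\le L$ uniformly, independently of each other and of $S$, and set
\[
B:=B_i\cap S,\qquad C:=C_j\setminus S .
\]
These sets always satisfy the conditions in \eqref{eq:BC}. If $y\ne y_1$ and $y,y'$ lie in different cells, the event $\{y\in B,\ y'\in C\}$ has probability $1/(4NL)$. Any two distinct points lie in different cells for all large $n$. Averaging \eqref{eq:BC} and letting $n\to\infty$ therefore gives
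\[
\Delta\ge\frac{\Prob(Y\ne y_1,\ Y\ne Y')}{4NL}\ge\frac{\eta}{8NL}\ge\frac{a\eta}{48\beta}.
\]
The middle inequality holds by symmetry, because at least one of two distinct points differs from $y_1$.

\paragraph{Part (b), Case 1: $a<b_2$}
Here $\theta=0$. No set $A$ has $\mu(A)\in[b_2,\beta]$. Indeed, if such a set had $\mu(A)\le\frac12$, then $a\ge b_2$. If it had $\mu(A)>\frac12$, then $\beta>\frac12$ and $b_2\le b_1\le\mu(A^c)<\frac12$, so again $a\ge b_2$. By Lemma~\ref{lem:partition}(i), the set of values of $\mu$ has a distance $r\in(0,1]$ from the nonempty interval $[b_2,\beta]$.

Let $y_2\ne y_1$ have mass $b_2$, and put $\eps:=b_2r$. Take $\Z=\X\sqcup\{*\}$ and
\[
P_Z:=\nu-\eps(\delta_{y_1}+\delta_{y_2})+2\eps\delta_*,\qquad K_z:=\delta_z\ \ (z\in\X),\qquad K_*:=\tfrac12(\delta_{y_1}+\delta_{y_2}).
\]
This model has output distribution $\nu$, and $\eta=\eps>0$.

Let $\pi\in\C(\mu,\nu)$, and let $\pi_i$ be the conditional law of $X$ given $Y=y_i$. By the Hahn decomposition, the measure $\pi_1\wedge\pi_2$ has total mass $\omega=\pi_1(A)+\pi_2(A^c)$ for some set $A$. Then
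\[
\mu(A)\ge b_2\pi_2(A)\ge b_2-\omega,\qquad \mu(A)\le1-b_1\pi_1(A^c)\le\beta+\omega .
\]
So $\mu(A)$ is within $\omega$ of $[b_2,\beta]$, which forces $\omega\ge r$. The distribution $\zeta:=(\pi_1\wedge\pi_2)/\omega$ therefore satisfies $\eps\zeta\le b_i\pi_i$ for $i=1,2$. It follows that
\[
\pi-\eps\,\zeta\otimes(\delta_{y_1}+\delta_{y_2})+2\eps\,\zeta\otimes\delta_*
\]
is nonnegative, and hence is a coupling of $\mu$ and $P_Z$. Decoding its second coordinate returns $\pi$. Thus $\C_{X,Y}=\C(\mu,\nu)$ and $\Delta=0$.

\medskip
In the remaining cases $a\ge b_2$, so $\theta=a/\beta$. Two of them use the \emph{one-point model}, in which $\Z$ is a singleton and the decoder samples from $\nu$. It has $\eta=1-\sum_y\nu\{y\}^2\ge1-b_1=\beta>0$.

\paragraph{Case 2: $a\ge\beta/4$}
Here $\theta\ge\frac14$. By (a), the one-point model satisfies $\Delta\le\eta\le4\theta\eta$.

\medskip
Suppose from now on that $a<\beta/4$. Let $H$ be the finite set of points of $\mu$-mass greater than $\min(\beta,\frac12)$. We claim that
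\begin{equation}\label{eq:H}
\mu(H^c)\le a .
\end{equation}
By the definition of $a$, every point of $H^c$ has mass at most $a<\beta/4$. Split $H^c$ into finitely many sets of mass at most $\beta/4$ and add them one at a time. If \eqref{eq:H} failed, the first union with mass above $a$ would have mass at most $a+\beta/4<\beta/2\le\min(\beta,\frac12)$. This contradicts the maximality of $a$ and proves \eqref{eq:H}. In particular $H$ is nonempty. Fix $x_0\in H$.

\paragraph{Case 3: $a<\beta/4$ and $\beta\ge\frac12$}
Now $H=\{x_0\}$. By \eqref{eq:H}, every coupling satisfies $|\E\,c(X,Y)-\int c(x_0,y)\,\nu(dy)|\le a$ for $0\le c\le1$. So the one-point model has $\Delta\le2a=2\theta\beta\le2\theta\eta$. If $\theta=0$, then $\mu=\delta_{x_0}$ and there is only one coupling.

\paragraph{Case 4: $a<\beta/4$ and $\beta<\frac12$}
Choose $\eps\in(0,1)$ such that $\beta\le(1-\eps)\mu\{x\}$ for all $x\in H$. Let $\nu'$ be the restriction of $\nu$ to $\X\setminus\{y_1\}$, which has mass $\beta$. Take $\Z=\X$ and
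\[
P_Z:=\frac{\nu'}{1-\eps}+\Bigl(1-\frac{\beta}{1-\eps}\Bigr)\delta_{y_1},\qquad K_z:=(1-\eps)\delta_z+\eps\delta_{y_1}.
\]
This model has output distribution $\nu$, and $\eta=2\eps\beta>0$.

The couplings of $\mu$ and $\nu$ are exactly the measures
\begin{equation}\label{eq:pi}
\pi=\pi'+(\mu-\pi'_X)\otimes\delta_{y_1},
\end{equation}
where $\pi'\ge0$ has second marginal $\nu'$ and first marginal $\pi'_X\le\mu$. If the stronger inequality $\pi'_X\le(1-\eps)\mu$ holds, then $\pi\in\C_{X,Y}$. Indeed, $\pi$ is then obtained by decoding
\[
\frac{\pi'}{1-\eps}+\Bigl(\mu-\frac{\pi'_X}{1-\eps}\Bigr)\otimes\delta_{y_1}\ \in\ \C(\mu,P_Z).
\]
Given an arbitrary $\pi$, take a fraction $\eps$ of the restriction of $\pi'$ to $H^c\times\X$ and move it by $(x,y)\mapsto(x_0,y)$. The resulting measure $\widetilde\pi'$ still has second marginal $\nu'$. It satisfies the stronger inequality on $H^c$ by construction, and on $H$ because its total mass is $\beta$. So the coupling $\widetilde\pi$ that it defines through \eqref{eq:pi} lies in $\C_{X,Y}$.

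By \eqref{eq:H}, in passing from $\pi$ to $\widetilde\pi$ we move mass at most $\eps a$ in each of the two terms of \eqref{eq:pi}. Hence $\Delta\le2\eps a=\theta\eta$. If $\theta=0$, then $\widetilde\pi=\pi$, and every coupling lies in $\C_{X,Y}$. \qed

\subsection{Proof of Theorem \ref{thm:fisher}}

\begin{lemma}\label{lem:width}
The bounds \eqref{eq:wbounds} hold, and $w=d\sigma$ if $K_z=\N(G(z),\sigma^2I_d)$.
\end{lemma}

\begin{proof}
If $\xi$ is independent of $Z$, then $\E\langle Y,\xi\rangle=\E\langle Y-G(Z),\xi\rangle\le s\sqrt d$. Also $s^2\le V$. For the Gaussian decoder, $Y=G(Z)+\sigma\xi$ attains $s\sqrt d=d\sigma$.

For the lower bound take $\xi$ independent of $(Z,Y,Y')$. Let $\widehat Y$ be whichever of $Y,Y'$ has the larger inner product with $\xi$, with ties resolved in favour of $Y$. Given $(Z,Y,Y')$ with $Y\ne Y'$, each is chosen with probability $\frac12$. Hence $(\widehat Y,Z)\sim P_{G,Z}$, and
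\[
w\ge\E\langle\widehat Y,\xi\rangle=\tfrac12\E|\langle Y-Y',\xi\rangle|=\E\|Y-Y'\|/\sqrt{2\pi}.\qedhere
\]
\end{proof}

The next lemma turns a motion that preserves $P_X$ into an improvement of a coupling.

\begin{lemma}\label{lem:motion}
Let $Y\sim P_G$, and let $(X_t)_{t\ge0}$ be a process in $\R^d$ with $C^2$ paths on the same probability space. Suppose that for some $k,F\in(0,\infty)$ and all $t$,
\[
X_t\sim P_X,\qquad\E\|\dot X_t\|^2=k,\qquad\E\|\ddot X_t\|^2=F,\qquad\E\langle\dot X_t,\ddot X_t\rangle=0 .
\]
If $u_0:=\E\langle Y-\E Y,\dot X_0\rangle\ge0$, then
\[
\E\|X_0-Y\|^2-W_2^2(P_X,P_G)\ge\frac{2k}{\sqrt F}\Bigl(\sqrt V-\sqrt{V-u_0^2/k}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\bar Y:=Y-\E Y$, $f(t):=\E\langle\bar Y,X_t\rangle$ and $u(t):=\E\langle\bar Y,\dot X_t\rangle$. By Cauchy--Schwarz, $f$ is bounded and $u^2\le kV$. Each pair $(X_t,Y)$ couples $P_X$ and $P_G$, so
\begin{equation}\label{eq:gain}
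\E\|X_0-Y\|^2-W_2^2(P_X,P_G)\ge\E\|X_0-Y\|^2-\E\|X_t-Y\|^2=2\bigl(f(t)-f(0)\bigr).
\end{equation}
The moment assumptions justify Fubini's theorem on bounded time intervals. It shows that $u$ is Lipschitz, that $u'(t)=\E\langle\bar Y,\ddot X_t\rangle$ for almost every $t$, and that $f'=u$. The random vectors $\dot X_t/\sqrt k$ and $\ddot X_t/\sqrt F$ are orthonormal in $L^2$. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
\frac{u(t)^2}{k}+\frac{u'(t)^2}{F}\le V\qquad\text{for almost every }t .
\end{equation}

Fix $V_1>V$ and let $\Phi(v):=\frac{k}{\sqrt F}\bigl(\sqrt{V_1}-\sqrt{V_1-v^2/k}\bigr)$, which is smooth on $[-\sqrt{kV},\sqrt{kV}]$. At almost every time with $u\ge0$, inequality \eqref{eq:bessel} yields
\[
\bigl(f+\Phi(u)\bigr)'=u\Bigl(1+\frac{u'}{\sqrt{F(V_1-u^2/k)}}\Bigr)\ge0 .
\]
Thus $f(t)-f(0)\ge\Phi(u_0)-\Phi(u(t))$ up to and including the first zero of $u$. If $u$ has no zero, it is positive, and it is integrable on $[0,\infty)$ because $f$ is bounded. In that case $u(t_n)\to0$ along some sequence. Either way,
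\[
\sup_{t\ge0}\bigl(f(t)-f(0)\bigr)\ge\Phi(u_0).
\]
Insert this in \eqref{eq:gain} and let $V_1\downarrow V$.
\end{proof}

\paragraph{Smooth densities}
Assume first that $\rho$ is smooth, positive and bounded. Take any law in $\C_{X,Y,Z}$, and any law of $(Y,Z,\xi)$ that is admissible in \eqref{eq:width} and has $\E\langle Y,\xi\rangle\ge0$. Draw $Z\sim P_Z$, and then draw $X$ and $(Y,\xi)$ independently from their respective conditional laws given $Z$. The triple $(X,Y,Z)$ has the chosen law. The conditional law of $\xi$ given $(X,Z)$ is its conditional law given $Z$, namely $\N(0,I_d)$. Hence $\xi$ is independent of $X$.

Solve
\[
\ddot X_t=\nabla\log\rho(X_t),\qquad X_0=X,\qquad\dot X_0=\xi .
\]
The energy $\mathcal H(x,v)=\frac12\|v\|^2-\log\rho(x)$ is conserved. Since $\rho$ is bounded, the speed is bounded along each trajectory, so solutions exist for all positive and negative times. By Liouville's theorem the flow preserves Lebesgue measure on $\R^{2d}$. It therefore preserves $(2\pi)^{-d/2}e^{-\mathcal H}\,dx\,dv=P_X\otimes\N(0,I_d)$, which is the law of $(X_0,\dot X_0)$.

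At every time, then, $\dot X_t$ is a standard Gaussian vector independent of $X_t\sim P_X$, while $\ddot X_t$ is a function of $X_t$. Lemma~\ref{lem:motion} applies with $k=d$, $F=J$ and $u_0=\E\langle Y,\xi\rangle$. Here $J>0$ because $\rho$ is not constant. Taking the infimum over $\C_{X,Y,Z}$ and letting $u_0\uparrow w$ proves the first inequality in \eqref{eq:fisher}.

\paragraph{General densities}
For $\eps>0$, the distribution $P_X*\N(0,\eps I_d)$ has a smooth, positive, bounded density. Its Fisher information is at most $J$, because Fisher information is convex and invariant under translations. The first inequality in \eqref{eq:fisher} thus holds for the smoothed data, with the same $J$, $V$ and $w$. By \eqref{eq:dagger},
\[
\Gap=W_2^2(P_X,P_G^0)+s^2-W_2^2(P_X,P_G),
\]
which is continuous in $P_X$ with respect to $W_2$. Letting $\eps\to0$ gives the inequality for $P_X$.

The second inequality in \eqref{eq:fisher} follows from $\sqrt V-\sqrt{V-x}\ge x/(2\sqrt V)$ for $0\le x\le V$. The third follows from Lemma~\ref{lem:width}.

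\paragraph{Equality}
Given $(d,J,V,w)$, put $\tau:=\sqrt{d/J}$, $\sigma:=w/d$ and $\alpha:=\sqrt{V/d-\sigma^2}$. Take
\[
P_X=\N(0,\tau^2I_d),\qquad P_Z=\N(0,I_d),\qquad K_z=\N(\alpha z,\sigma^2I_d).
\]
These have the prescribed Fisher information, variance and width. For $p,q\ge0$ we have $W_2^2(\N(0,p^2I_d),\N(0,q^2I_d))=d(p-q)^2$. Hence \eqref{eq:dagger} gives
\begin{align*}
\Gap&=d(\tau-\alpha)^2+d\sigma^2-d\bigl(\tau-\sqrt{\alpha^2+\sigma^2}\bigr)^2\\
&=2d\tau\bigl(\sqrt{\alpha^2+\sigma^2}-\alpha\bigr)=\frac{2d}{\sqrt J}\Bigl(\sqrt V-\sqrt{V-w^2/d}\Bigr).
\end{align*}
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:manifold}}

Any law in $\C_{X,Y,Z}$ can be realized with $Y=G(Z)+\sigma\xi$, where $\xi\sim\N(0,I_d)$ is independent of $(X,Z)$. Run the Hamiltonian flow of $\mathcal H(x,v)=\frac12\|v\|^2-\log\rho(x)$ on the tangent bundle of $M$, starting from $(X_0,\dot X_0)=(X,\Pi_X\xi)$. The level sets of $\mathcal H$ are compact, so the flow exists for all times. It preserves $\mathcal H$ and the Liouville measure, which is Riemannian volume on $M$ times Lebesgue measure on each tangent space. The initial law has density proportional to $e^{-\mathcal H}$ with respect to this measure. Hence $X_t\sim P_X$ for all $t$, and given $X_t$ the velocity is a standard Gaussian vector in the tangent space. In particular $\E\|\dot X_t\|^2=k$.

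By the Gauss formula, the acceleration in $\R^d$ is
\[
\ddot X_t=\nabla_M\log\rho(X_t)+\mathrm{II}_{X_t}(\dot X_t,\dot X_t).
\]
The first term is tangent to $M$ and the second is normal, so $\E\|\ddot X_t\|^2=J_M$. This number is finite by compactness. It is positive because otherwise $\mathrm{II}$ would vanish, and the compact set $M$ would contain a line. The normal term is orthogonal to $\dot X_t$, and $\E[\dot X_t|X_t]=0$, so $\E\langle\dot X_t,\ddot X_t\rangle=0$. Finally,
\[
u_0=\E\langle G(Z)+\sigma\xi-\E Y,\ \Pi_X\xi\rangle=\sigma\,\E\operatorname{tr}\Pi_X=k\sigma .
\]
Apply Lemma~\ref{lem:motion} with $F=J_M$ and take the infimum over $\C_{X,Y,Z}$. This gives the first inequality. The second follows again from $\sqrt V-\sqrt{V-x}\ge x/(2\sqrt V)$. \qed

\end{document}
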